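# The Price of Selecting by Training Loss in Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Many meta-learning methods learn a hypothesis class, such as a mixture of subspaces, and solve a new task by selecting the member with the lowest training loss. We determine how many more shots this design needs to compete with an arbitrary few-shot learner, when the model is well specified and the tasks share an input distribution. For linear regression with Gaussian inputs, Gaussian noise and bounded parameters, the threshold is a factor of four. Above it, selection from a finite class matches any learner on every task, up to a constant factor and an exponentially small term. Below it, there are task distributions on which every class fails. For nonlinear models with bounded predictions and exponential-family labels, we find the exact worst-case threshold for classes inside the model. In that setting, one bias per hypothesis makes every factor above one sufficient for average risk, up to a constant factor and an additive term inverse in the number of shots. These are existence results, and the classes may be exponentially large.

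## 1. Introduction

Meta-learning uses past tasks to build a learner for new tasks with few samples. A basic design choice is how to store the meta-knowledge. MAML (Finn et al., 2017) stores one initialization. For heterogeneous tasks, Zhou et al. (2021) store several initializations, and MUSML (Jiang et al., 2022) stores a mixture of subspaces. At meta-testing, MUSML fits a model in each subspace and keeps the one with the lowest training loss. With exact fitting, it is an instance of Baxter's (2000) framework, in which the meta-knowledge is a hypothesis class.

These methods enlarge the stored structure because a simpler one loses meta-knowledge. This raises the question of whether any hypothesis class is enough. Generalization bounds do not answer it, since they compare a learned class with the best class of the same kind. A general learner can average over candidates and account for how common each task is. Selection by training loss does neither.

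In this paper, we compare selection from the best class, using $cN$ shots, with an arbitrary learner using $N$ shots. There is a sharp threshold in $c$. The following heuristic explains its value for linear regression. At a small distance $D$ from a given task, a learner can identify about $e^{ND^2/2}$ other tasks. Each of them has lower training loss than the truth with probability about $e^{-cND^2/8}$. The two exponents balance at $c=4$.

Our contributions concern well-specified tasks with a shared input distribution. (i) We prove that the threshold is four for Gaussian linear regression with bounded parameters. (ii) For bounded nonlinear models with exponential-family labels, we find the worst-case threshold $\kappa\ge4$ for classes inside the model. Above it, selection matches every learner on every task up to a constant factor, with no additive term. (iii) In the latter setting, adding a bias to each hypothesis gives average risk within a constant factor of the $N$-shot Bayes risk plus $1/N$, for every $c>1$. (iv) Without biases, but allowing ensembles as hypotheses, the worst-case factor is $1+c^{-1+o(1)}$ for squared loss as $c\to\infty$, up to an additive $c^{-1+o(1)}/N$.

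**Notations.** $\|\cdot\|$ is the Euclidean norm for vectors and the $L^2$ norm under the input distribution for functions. $H(\cdot)$ is entropy and $I(\cdot;\cdot)$ is mutual information. The constant $C\ge 1$ may change from line to line.

## 2. Related Work

**Meta-learning.** Baxter (2000), Aliakbarpour et al. (2024) and Y. Alon et al. (2024) study the data needed to learn a good class from a given family. Jiang et al. (2022) bound the excess risk of a subspace mixture in terms of its approximation error and complexity. We study what is lost by using a class at all. Finn & Levine (2018) prove that gradient-based adaptation can approximate general learners, using a specially constructed deep model. Our threshold upper bounds keep the model fixed.

**Estimation over nets.** Estimators built on nets attain minimax rates under entropy conditions (Le Cam, 1973; Birgé, 1983; Birgé & Massart, 1998; Yang & Barron, 1999), while least squares over the full parameter set can be suboptimal (Chatterjee, 2014). Benedek & Itai (1991) turn a learner into a cover when the input distribution is fixed. Our basic construction is in this tradition. It combines a Vitali-type packing with a change of measure, as in constrained risk inequalities (Brown & Low, 1996). To our knowledge, the comparison with every learner on every task, and its sharp threshold, are new. For partial concept classes with varying input distributions, empirical risk minimization is known to fail (N. Alon et al., 2021).

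**Penalties and aggregation.** Selection with code-length penalties goes back to Barron & Cover (1991). For a Gaussian mean, the posterior mean is itself a penalized least squares estimator (Gribonval, 2011). Selection from a given finite class has a slow excess-risk rate (Juditsky et al., 2008), which can be improved by combining two candidates (Audibert, 2007). We use that idea when designing the class, before the new task's data are seen.

## 3. Methodology

A model is a set $\mathcal F$ of predictors, and a task is an element $f\in\mathcal F$. All tasks share one input distribution on a standard Borel space. Let $\mathcal L(h)$ be the average training loss of $h$, and let $\mathcal E(f,h)$ be its excess population loss on task $f$.

An $N$-shot learner $\mathcal A$ is any measurable, possibly randomized, map from $N$ i.i.d. examples to a predictor. We also write $\mathcal A$ for its output. Its risk is $\mathcal R(\mathcal A;f)=\mathbb E\,\mathcal E(f,\mathcal A)$. Selection from a class $\mathcal H$ with $n$ shots has risk

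$$\mathcal R_n(\mathcal H;f)=\mathbb E\,\mathcal E(f,\hat h),\qquad \hat h\in\arg\min_{h\in\mathcal H}\mathcal L(h).$$

We consider nonempty classes on which the minimum is attained, with any measurable tie-breaking. For a task distribution $\pi$, let

$$\mathcal R_n(\mathcal H)=\mathbb E_{f\sim\pi}\mathcal R_n(\mathcal H;f),\qquad B_N=\inf_{\mathcal A}\mathbb E_{f\sim\pi}\mathcal R(\mathcal A;f).$$

Thus $B_N$ is the Bayes risk.

MUSML with exact inner minimization selects from a union of subspaces. With no inner steps, it selects from an arbitrary finite class. Intermediate amounts of early stopping are not covered here.

### 3.1. Linear Regression Tasks

Let $\mathbf x\sim\mathcal N(\mathbf 0,\mathbf I_d)$ and $y=\mathbf x^\top\mathbf w+\xi$, with independent $\xi\sim\mathcal N(0,1)$ and $\|\mathbf w\|\le\rho$. The loss is half the squared error, so $\mathcal E(\mathbf w,\mathbf h)=\|\mathbf w-\mathbf h\|^2/2$.

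**Theorem 3.1.** *Fix $\rho>0$.*

*(i) For $c>4$, there is $C=C(c,\rho)$ with the following property. For all $d,N$ and every $N$-shot learner $\mathcal A$, some class $\mathcal H$ of at most $e^{CN}$ vectors satisfies*

$$\mathcal R_n(\mathcal H;\mathbf w)\le C\,\mathcal R(\mathcal A;\mathbf w)+Ce^{-N/C}\quad\text{for all }\|\mathbf w\|\le\rho\text{ and }n\ge cN.$$

*(ii) For $0<c<4$, there is $\eta>0$ such that, for all large $d$ and then all large $N$, some finitely supported $\pi$ satisfies*

$$B_N\le \frac{e^{-\eta d}}N,\qquad \mathcal R_{\lfloor cN\rfloor}(\mathcal H)\ge\frac{\eta d}N\quad\text{for every }\mathcal H\subseteq\mathbb R^d.$$

Part (ii) applies to any number of subspaces of any dimensions. Its rate $d/N$ is that of least squares with no meta-learning.

### 3.2. Proposed Method

We convert a learner into a class $V$, whose elements we call anchors. Let $r(f)=(\mathbb E_f\|\mathcal A-f\|^2)^{1/2}$ and $r_0=\inf_{f\in\mathcal F}r(f)$. Algorithm 1 gives priority to the tasks on which the learner is most accurate.

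> **Algorithm 1.** Converting a learner into a hypothesis class.
>
> **Require:** a model $\mathcal F$ and a learner $\mathcal A$ with $r_0>0$.
>
> 1. Set $V=\emptyset$.
> 2. For $j=0,1,\ldots$, consider the tasks with $2^jr_0\le r(f)<2^{j+1}r_0$. While one of them satisfies $\|f-v\|>4(r(f)+r(v))$ for all $v\in V$, add it to $V$.
> 3. Return $V$.

Under Assumption 3.2 below, $r_0=0$ forces $\mathcal A$ to output one fixed element of $\mathcal F$ almost surely. We then let $V$ consist of that element.

Let $v(f)$ be the anchor nearest to $f$, with ties broken in a fixed order. Given $\pi$, let $\pi_v$ be the probability that $v(f)=v$. *Biased selection* outputs

$$\hat v\in\arg\min_{v\in V:\ \pi_v>0}\ \mathcal L(v)+\frac1n\log\frac1{\pi_v}.\tag{1}$$

### 3.3. Analysis

**Assumption 3.2.** (i) Given $\mathbf x$, the label of task $f$ has density $p_\theta(y)=\exp(\theta^\top y-\Psi(\theta))$ with respect to a fixed measure, where $\theta=f(\mathbf x)$. The function $\Psi$ is finite on $\mathbb R^q$ and has positive definite Hessian. The loss is $\ell(\theta,y)=\Psi(\theta)-\theta^\top y$. (ii) Predictions lie in a compact set $\Theta$ with more than one point, and $\nabla\Psi(\Theta)$ is convex. (iii) $\mathcal F$ is a nonempty $L^2$-closed subset of the set $\mathcal G$ of all measurable $\Theta$-valued predictors. Learners output elements of $\mathcal G$.

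This covers squared loss with Gaussian noise and bounded outputs, and cross-entropy with class probabilities bounded below. No smoothness or finite dimension is required of the model. Define

$$\Gamma_s(\theta,\theta')=1-\int p_\theta^{1-s}p_{\theta'}^{s},\qquad \kappa=\inf_{0<s<1}\ \sup_{\theta\ne\theta'\in\Theta}\frac{\mathrm{KL}(p_{\theta'}\|p_\theta)}{\Gamma_s(\theta,\theta')}.\tag{2}$$

For fixed $s$, the numerator and denominator are both comparable to $\|\theta-\theta'\|^2$. Their ratio tends to $1/(s(1-s))$ as $\theta'\to\theta$. Hence $4\le\kappa<\infty$. All proofs are in Appendix A.

**Theorem 3.3.** *Under Assumption 3.2, let $c>\kappa$. There is $C=C(c,\Psi,\Theta)$ such that, for every $N$-shot learner $\mathcal A$, the class $V\subseteq\mathcal F$ has at most $e^{CN}$ elements and*

$$\mathcal R_n(V;f)\le C\,\mathcal R(\mathcal A;f)\quad\text{for all }f\in\mathcal F\text{ and }n\ge cN.$$

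Applying this to the Bayes learner gives $\mathcal R_n(V)\le CB_N$ for every task distribution. The next theorem shows that $\kappa$ cannot be reduced for any loss satisfying the assumption.

**Theorem 3.4.** *Fix $\Psi,\Theta$ as in Assumption 3.2, and let $0<c<\kappa$. There is $\eta>0$ such that, for all large $N$, some input distribution, finite model $\mathcal F$ and task distribution $\pi$ satisfy*

$$B_N\le e^{-\eta N},\qquad \mathcal R_{\lfloor cN\rfloor}(\mathcal H)\ge\eta\quad\text{for every }\mathcal H\subseteq\mathcal F.$$

Both lower bounds have one common task surrounded by many rare ones. A class must contain good predictors for the rare tasks, and these then win by chance on the common task. Biases remove this obstruction in general.

**Theorem 3.5.** *Under Assumption 3.2, let $c>1$ and $n=\lceil cN\rceil$. For any $\pi$, construct $V$ from the $N$-shot Bayes learner. Then (1) satisfies*

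$$\mathbb E\,\mathcal E(f,\hat v)\le C\,(B_N+1/N),$$

*where $f\sim\pi$ and $C=C(c,\Psi,\Theta)$.*

A constant factor can matter when the Bayes risk is large. We therefore return to selection without biases and ask how close the factor can be to one.

**Theorem 3.6.** *Under Assumption 3.2, there are $C,c_0$ depending only on $\Psi,\Theta$ with the following property. For every $\pi$ and all $n,N$ with $c=n/N\ge c_0$, some finite $\mathcal H\subseteq\mathcal G$ satisfies*

$$\mathcal R_n(\mathcal H)\le B_N+\frac{e^{C\sqrt{\log c}}}{c}\Big(B_N+\frac1N\Big).$$

The elements of this class are ensembles of tasks and may lie outside $\mathcal F$. The exponent of $c$ is optimal, and no finite number of extra shots per original shot removes the loss entirely.

**Proposition 3.7.** *Consider squared loss with unit Gaussian noise and $\Theta=[-1,1]$. For every $c>0$, there are an input distribution, an integer $N$ and a distribution $\pi$ on $\mathcal F=\mathcal G$ such that*

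$$\mathcal R_{\lfloor cN\rfloor}(\mathcal H)\ge B_N+\frac{1.6}{c}\Big(B_N+\frac1N\Big)\quad\text{for every }\mathcal H\subseteq\mathcal G.$$

## 4. Examples

### 4.1. Few-shot Regression

With unit Gaussian noise, $\Gamma_s=1-\exp(-s(1-s)(\theta-\theta')^2/2)$. If $\Theta$ is an interval of length $b$, then

$$\kappa=\frac{b^2/2}{1-e^{-b^2/8}}.$$

This tends to four as $b\to0$.

### 4.2. Few-shot Classification

Consider binary cross-entropy with both class probabilities at least $p_0<1/2$. Then

$$(1-2p_0)\log\frac{1-p_0}{p_0}\ \le\ \kappa\ \le\ 4+2\log\frac1{p_0}.$$

The lower bound uses the two extreme predictions and $\Gamma_s\le1$. The upper bound is the inequality $\mathrm{KL}(P\|Q)\le(4+2\log\|dP/dQ\|_\infty)(1-\int\sqrt{dP\,dQ})$ of Birgé & Massart (1998).

### 4.3. Task-Dependent Inputs

The shared input distribution cannot simply be dropped. Consider two equally likely linear tasks $\mathbf w=\pm\mathbf e_2$. Task $\pm$ has input $\pm\mathbf e_1$ with probability $1-\delta$ and input $\mathbf e_2$ otherwise. A one-shot learner that reads the sign of the input has risk $O(\delta^2)$.

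If $\mathbf e_2$ does not appear, the training loss function has the same law under both tasks. Any rule that depends only on this function therefore has average risk at least $(1-\delta)^n\delta/2$. For each $n$, the ratio diverges as $\delta\to0$.

## 5. Conclusion

For well-specified tasks with shared inputs, selection from a hypothesis class competes with every few-shot learner once it has a constant factor more shots. The threshold is four for bounded Gaussian linear regression. Under Assumption 3.2, it is $\kappa$ in the worst case over models, and with biases every factor above one suffices in the sense of Theorem 3.5. These results describe what a class can express. They do not bound the computation or the number of meta-training tasks needed to find it.

## A. Proofs

We work under Assumption 3.2 until Section A.5. Write $P_f$ for probability under task $f$, including the learner's randomness. We have $\mathcal E(f,g)=\mathbb E_{\mathbf x}\mathrm{KL}(p_{f(\mathbf x)}\|p_{g(\mathbf x)})$. By compactness,

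$$\|f-g\|^2/C\le\mathcal E(f,g)\le C\|f-g\|^2,\qquad |\ell(\theta,y)-\ell(\theta',y)|\le(C+\|y\|)\|\theta-\theta'\|,\tag{3}$$

and each exponential moment of $\|y\|$ is bounded uniformly over $\Theta$. Hence the one-example likelihood ratio $L$ of $g$ to $f$ satisfies

$$\mathbb E_fL=1,\qquad \mathbb E_f|L-1|^k\le C_k\|f-g\|^2\quad(k\ge2).\tag{4}$$

By Cauchy–Schwarz, any statistic $X\ge0$ of $n$ examples satisfies

$$\mathbb E_gX\le e^{Cn\|f-g\|^2}(\mathbb E_fX^2)^{1/2}.\tag{5}$$

Suppose that $r(f_j)\to0$. For fixed $g$, (5) gives $\mathbb E_g\|\mathcal A-f_j\|\to0$. So $(f_j)$ is Cauchy, and its limit in $\mathcal F$ equals $\mathcal A$ almost surely. All sample laws are equivalent, so this holds under every task. This justifies the definition of $V$ when $r_0=0$.

We also use the following consequence of Chebyshev's inequality. If $P(A)\ge3/4$, and $\log(dP/dQ)$ has mean $\mu$ and standard deviation $\varsigma$ under $P$, then

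$$Q(A)\ge\tfrac12e^{-\mu-2\varsigma}.\tag{6}$$

For $v\in V$, let $A_v$ be the event $\|\mathcal A-v\|\le2r(v)$. These events are disjoint, and $P_v(A_v)\ge3/4$.

**Lemma A.1.** *For $g\in\mathcal G$, $v\in V$ and $\epsilon>0$,*

$$P_g(A_v)\ge C_\epsilon^{-1}e^{-(1+\epsilon)N\mathcal E(v,g)}.\tag{7}$$

*There is $a=a(\Psi,\Theta)\ge1$ such that*

$$\sum_{v\in V}e^{-aN\|v-g\|^2}\le a\quad\text{for every }g\in\mathcal G.\tag{8}$$

*Moreover, $|V|\le e^{CN}$ and $\|f-v(f)\|\le12r(f)$ for all $f\in\mathcal F$.*

*Proof.* Under $P_v$, the log-likelihood ratio of $v$ to $g$ has mean $N\mathcal E(v,g)$. By (3), its variance is at most $CN\mathcal E(v,g)$. So (6) gives (7). Summing (7) over the disjoint events gives (8).

Since $\mathcal G$ is bounded, (8) gives $|V|\le e^{CN}$ at every stage of Algorithm 1. As $r$ is bounded too, the algorithm terminates. A task $f$ that is not added has an anchor $v$ with $r(v)\le2r(f)$ and $\|f-v\|\le4(r(f)+r(v))\le12r(f)$. If $r_0=0$, then $\|f-v(f)\|=r(f)$. □

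### A.1. Proof of Theorem 3.3

Choose $s$ so that the supremum $\kappa_s$ in (2) is less than $c$. Fix a small $\epsilon\le1/2$. Given $f$, let $v_0=v(f)$ and $D_v=\|v-f\|$. Call $v\ne v_0$ *far* if $D_v\ge12r(f)/\epsilon$.

For a far anchor, $D_{v_0}\le\epsilon D_v$, and so $4r(v)<\|v-v_0\|\le3D_v/2$. On $A_v$ we therefore have $\|\mathcal A-f\|\ge D_v/4$. Disjointness gives

$$\sum_{v\text{ far}}D_v^2P_f(A_v)\le16r(f)^2.\tag{9}$$

We next bound the probability of selecting a far anchor. At a fixed input, let $\theta,\theta_0,\theta_v$ be the values of $f,v_0,v$. Then

$$\mathbb E_y\,e^{-s(\ell(\theta_v,y)-\ell(\theta_0,y))}=\exp\big(\Psi(\theta+s(\theta_v-\theta_0))-\Psi(\theta)-s\Psi(\theta_v)+s\Psi(\theta_0)\big).$$

At $\theta_0=\theta$, this equals $1-\Gamma_s(\theta,\theta_v)$. The gradient of the exponent in $\theta_0$ is $s\nabla\Psi(\theta_0)-s\nabla\Psi(\theta+s(\theta_v-\theta_0))$, whose norm is at most $C(\|\theta_0-\theta\|+\|\theta_v-\theta\|)$. Integrating along the segment from $\theta$ to $\theta_0$ and averaging over inputs bounds the expectation by

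$$1-\mathcal E(v,f)/\kappa_s+CD_{v_0}(D_{v_0}+D_v)\le1-(1/\kappa_s-C\epsilon)\,\mathcal E(v,f).$$

Choose $\epsilon$ so that $c(1/\kappa_s-C\epsilon)\ge1+\epsilon$. Markov's inequality and (7) give

$$P_f(\hat h=v)\le P_f\big(\mathcal L(v)\le\mathcal L(v_0)\big)\le e^{-(1+\epsilon)N\mathcal E(v,f)}\le C_\epsilon P_f(A_v).\tag{10}$$

By (9), $\mathbb E\|\hat h-f\|^2\le(144/\epsilon^2+16C_\epsilon)r(f)^2$. The theorem follows from (3). □

### A.2. Proof of Theorem 3.4

The construction uses sparse signaling, as in the theory of capacity per unit cost (Verdú, 1990).

For each $s\in[0,1]$, some pair $(\theta,\theta')$ has $\mathrm{KL}(p_{\theta'}\|p_\theta)-c\Gamma_s(\theta,\theta')>0$. This expression is continuous and convex in $s$. By compactness, finitely many pairs suffice for all $s$. The minimax theorem then gives a distribution $\nu$ on these pairs such that

$$c\max_{s\in[0,1]}\Gamma(s)<I_0,\qquad\text{where }\Gamma(s)=\mathbb E_\nu\Gamma_s,\quad I_0=\mathbb E_\nu\mathrm{KL}(p_{\theta'}\|p_\theta).$$

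Choose $c\max\Gamma<R<R'<I_0$ and a small $\delta>0$. Let $M=\lceil e^{\delta RN}\rceil$.

An input consists of a pair $(\theta,\theta')\sim\nu$ and independent Bernoulli($\delta$) bits $b_1,\ldots,b_M$. The predictor $f_0$ outputs $\theta$. The predictor $f_i$ outputs $\theta'$ if $b_i=1$ and $\theta$ otherwise. Let $\mathcal F=\{f_0,\ldots,f_M\}$. Give $f_0$ probability $1/2$ and each other task probability $1/(2M)$. The excess loss between distinct tasks is at least a constant $\eta_0>0$ independent of $N$.

For example $t$, put $\lambda_t=\log(p_{\theta'_t}(y_t)/p_{\theta_t}(y_t))$. The log-likelihood ratio of $f_i$ to $f_0$ is $Z_i=\sum_tb_{ti}\lambda_t$.

**A good learner.** Output the $f_i$ with the largest $Z_i$ if this value is at least $\delta R'N$, and output $f_0$ otherwise. Under $f_k$ with $k\ge1$, the mean of $Z_k$ is $\delta I_0N$. By Chernoff's bound, $Z_k$ misses the threshold with exponentially small probability.

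Let $\chi=\mathbb E_{f_0}e^{2\lambda}-1$. Under any task other than $f_i$, we have $\mathbb Ee^{Z_i}\le(1+\delta^2\chi)^N$. So a wrong index reaches the threshold with probability at most $Me^{-\delta R'N+\delta^2\chi N}$. This is exponentially small if $\delta\chi<R'-R$. The bound on $B_N$ follows.

**Failure of selection.** If $\mathcal H$ contains fewer than half of $f_1,\ldots,f_M$, its risk is at least $\eta_0/4$. Otherwise, consider $n=\lfloor cN\rfloor$ examples from $f_0$. Conditionally on $(\lambda_t)$, the $Z_i$ are i.i.d. Almost surely, their log-moment generating functions divided by $n$ converge to

$$\Phi(s)=\mathbb E_{f_0}\log(1-\delta+\delta e^{s\lambda}),$$

which is convex, finite and differentiable on $\mathbb R$. Since $x-x^2\le\log(1+x)\le x$ for $x\ge-1/2$,

$$-\delta\Gamma(s)-C\delta^2\le\Phi(s)\le-\delta\Gamma(s)\qquad(0\le s\le1).$$

For small $\delta$, this gives $\Phi(1/2)<\min\{\Phi(0),\Phi(1)\}$. Hence $\Phi'(0)<0<\Phi'(1)$. The Legendre transform of $\Phi$ is therefore continuous at zero, where its value is $-\min\Phi\le\delta\max\Gamma+C\delta^2$.

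By the Gärtner–Ellis theorem (Dembo & Zeitouni, 1998, Theorem 2.3.6), $Z_i/n$ conditionally obeys a large deviation principle with this transform as its rate function. Thus

$$P\big(Z_i>0\mid(\lambda_t)\big)\ge\exp\big(-n(\delta\max\Gamma+C\delta^2+o(1))\big).$$

For small $\delta$, this probability times $M/2$ tends to infinity. With probability tending to one, uniformly in $\mathcal H$, some $f_i\in\mathcal H$ then has strictly lower training loss than $f_0$. The risk is again at least $\eta_0/4$ for large $N$. □

### A.3. Proof of Theorem 3.5

We first turn the learner's constant success probability into short lists that fail with exponentially small probability. The use of reverse hypercontractivity for this kind of amplification follows Liu et al. (2020).

Let $T$ resample each coordinate of a product probability space independently with probability $2\beta/(1+\beta)$, where $0<\beta<1$. Mossel et al. (2013) prove that $\|Tg\|_{-\beta}\ge\|g\|_\beta$ for $g\ge0$. The case of general spaces follows from the finite case by conditioning on increasing finite partitions. In particular,

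$$\mathbb E(Tg)^{-\beta}\le1/\mathbb Eg\qquad\text{if }0\le g\le1.\tag{11}$$

**Lemma A.2.** *For every $\gamma>0$, there are $\gamma',C>0$, depending only on $\gamma,\Psi,\Theta$, with the following property. For each $D>0$, there is a list $\Lambda\subseteq V$, computed from $N$ examples, that has at most $e^{\gamma ND^2}$ elements in every ball of radius $2D$ and satisfies*

$$P_v(v\notin\Lambda)\le Ce^{-\gamma'ND^2}\quad\text{for all }v\in V.$$

*Proof.* Let $\eta=2\beta/(1+\beta)$. Replace each example independently, with probability $\eta$, by a fresh example from $u$, and run $\mathcal A$. Let $m_u$ be the conditional probability of $A_u$ given the original sample. By (11), $\mathbb E_vm_v^{-\beta}\le4/3$.

Under $P_v$, the modified examples are i.i.d. with likelihood ratio $1+\eta(L-1)$, where $L$ is the likelihood ratio of $u$ to $v$. For an integer $k\ge2$, (4) bounds the $k$th moment of this ratio by $1+C_k\eta^2\|u-v\|^2$. If $\|u-v\|\le4D$, Hölder's inequality and (7) give

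$$\mathbb E_vm_u\le P_v(A_u)^{1-1/k}e^{C_k\eta^2ND^2}\le CP_v(A_u)e^{(C/k+C_k\eta^2)ND^2}.$$

Choose $k$ large and then $\beta$ small, so that $C/k+C_k\eta^2\le\gamma/4$. By disjointness, $S_v=\sum_{u:\|u-v\|\le4D}m_u$ satisfies $\mathbb E_vS_v\le Ce^{\gamma ND^2/4}$. Define

$$\Lambda=\{v:\ m_v\ge e^{-\gamma ND^2/2},\ S_v\le e^{\gamma ND^2/2}\}.$$

Markov's inequality gives $P_v(v\notin\Lambda)\le\frac43e^{-\beta\gamma ND^2/2}+Ce^{-\gamma ND^2/4}$. If a ball of radius $2D$ contains some $v\in\Lambda$, each list element in that ball contributes at least $e^{-\gamma ND^2/2}$ to $S_v$. This proves the size bound. □

**Data from an anchor.** First let $v$ have law $(\pi_v)$ and let the data come from $v$ itself. Let $W_u$ be $\pi_u$ times the likelihood of $u$ on the first $N$ examples, and let $W'_u$ be the same quantity on all $n$ examples. Rule (1) maximizes $W'_u$. We bound the probability of the event

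$$F_D=\{D\le\|\hat v-v\|<2D\}.$$

If $\|u-v\|\ge D$, the affinity $\int\sqrt{dP_u\,dP_v}$ of the last $n-N$ examples is at most $e^{-2\gamma_1ND^2}$, for some $\gamma_1=\gamma_1(c,\Psi,\Theta)>0$. Apply Lemma A.2 to the first $N$ examples with $\gamma_1$, obtaining $\Lambda_1$ and $\gamma_1'$. Apply it again with $\gamma_2=\min\{\gamma_1,\gamma_1'/2\}$, obtaining $\Lambda_2$ and $\gamma'_2$. Split $F_D$ into three cases.

1. The case $v\notin\Lambda_2$ has probability at most $Ce^{-\gamma_2'ND^2}$.

2. Suppose that $v\in\Lambda_2$ and $\hat v\notin\Lambda_1$. For each sample, there are at most $e^{\gamma_2ND^2}$ such $v$ within distance $2D$ of $\hat v$, and each has $W'_v\le W'_{\hat v}$. So this case has probability at most
$$e^{\gamma_2ND^2}\int\sum_{u\notin\Lambda_1}W'_u\le Ce^{-\gamma_1'ND^2/2}.$$

3. Suppose that $v\in\Lambda_2$ and $\hat v=u\in\Lambda_1$. Use $W'_v\le\sqrt{W'_vW'_u}$ and integrate out the last $n-N$ examples. The probability is at most
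$$e^{-2\gamma_1ND^2}\int\sum_{(v,u)}\frac{W_v+W_u}2,$$
where the sum is over $\Lambda_2\times\Lambda_1$ with $\|u-v\|<2D$. Each element has at most $e^{\gamma_1ND^2}$ partners, and $\int\sum_vW_v=1$. So the bound is at most $e^{-\gamma_1ND^2}$.

Therefore $P(F_D)\le Ce^{-\gamma_3ND^2}$ for some $\gamma_3>0$.

**Data from the actual task.** Now let $f\sim\pi$, $v=v(f)$, and let the data come from $f$. By (5) and Jensen's inequality, for a small constant $\epsilon$,

$$P\big(F_D,\ \|f-v\|\le\epsilon D\big)\le Ce^{Cn\epsilon^2D^2-\gamma_3ND^2/2}\le Ce^{-\gamma_3ND^2/4}.$$

Multiply by $4D^2$ and sum over $D=2^j/\sqrt N$, $j\ge0$. The sum is at most $C/N$. Outside these events, $\|\hat v-v\|\le\max\{N^{-1/2},2\|f-v\|/\epsilon\}$. Finally, $\mathbb E\|f-v\|^2\le CB_N$ by Lemma A.1. The triangle inequality and (3) complete the proof. □

### A.4. Proof of Theorem 3.6

Given a random variable $U$ jointly distributed with $f\sim\pi$, define the *centroid* $u\in\mathcal G$ by $\nabla\Psi(u)=\mathbb E[\nabla\Psi(f)\mid U]$. The identity $\mathrm{KL}(p_\theta\|p_{\theta'})=\Psi(\theta')-\Psi(\theta)-\nabla\Psi(\theta)^\top(\theta'-\theta)$ gives

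$$\mathbb E\,\mathcal E(f,h)=\mathbb E\,\mathcal E(f,u)+\mathbb E\,\mathcal E(u,h)\tag{12}$$

for every bounded predictor $h$ determined by $U$. In particular, the Bayes learner is the centroid given the sample.

Construct $V$ from this learner, and write $v=v(f)$ and $B=B_N$. A *code* is a discrete $U$ of finite entropy that determines $v$. Define its distortion and complexity by

$$\Delta(U)=\mathbb E\,\mathcal E(f,u),\qquad k(U)=H(U\mid v)+C_1(NB+1),$$

where $C_1$ is a large constant. Every code has $\Delta(U)\le\mathbb E\,\mathcal E(f,v)\le CB$.

The next lemma turns a code into a class. If selection from that class does poorly, it yields a better code.

**Lemma A.3.** *There are $C_2\ge1$ and $t_*\in(0,1]$ with the following property. Let $U$ be a code, $0<t\le t_*$, and $\tau=t^2n\ge4aN$. Then there are a finite class $\mathcal H\subseteq\mathcal G$, a code $U^+$ and $\delta\ge0$ such that*

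$$\begin{aligned}\mathcal R_n(\mathcal H)&\le\Delta(U)+C_2k(U)/\tau+C_2t\delta^2,\\ \Delta(U^+)&\le\Delta(U)+C_2k(U)/\tau-\delta^2/C_2,\\ k(U^+)&\le C_2k(U)+C_2\tau\delta^2.\end{aligned}\tag{13}$$

*Proof.* Let $\mu$ be the law of the centroid $u$, and put

$$j(u)=\log\sum_{u'}\frac{\mu(u')}{\mu(u)}e^{-2aN\|u-u'\|^2}\ge0.$$

By (8), $Q(v)=a^{-1}\sum_{u'}\mu(u')e^{-aN\|v-u'\|^2}$ has total mass at most one on $V$. Also,

$$Q(v)\ge a^{-1}\mu(u)e^{j(u)-2aN\|u-v\|^2}.$$

We have $H(v)\le-\mathbb E\log Q(v)$, $H(u)\le H(U)$ and $\mathbb E\|u-v\|^2\le CB$. For large $C_1$, these give $\mathbb Ej(u)\le k(U)$.

**Pruning.** Visit the atoms of $\mu$ in order of decreasing mass. Keep $u$ unless a previously kept $h$ satisfies

$$\tau\|u-h\|^2\le\log(\mu(h)/\mu(u)).$$

Let $\mathcal H$ be the kept atoms. Let $g=g(u)$ be such an $h$ if $u$ is discarded, and $u$ otherwise. In both cases $\mu(g)\ge\mu(u)$ and $\tau\|u-g\|^2\le j(u)+2aN\|u-g\|^2$. Hence

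$$\tau\|u-g\|^2\le2j(u).\tag{14}$$

Every kept $h$ satisfies $\mu(g)\le\mu(h)e^{\tau\|h-g\|^2}$. Since $2aN\|h-u\|^2\le\tau\|h-g\|^2+\tau\|g-u\|^2$, we obtain

$$\sum_{h\in\mathcal H}e^{-2\tau\|h-g\|^2}\le\sum_{h\in\mathcal H}\frac{\mu(h)}{\mu(u)}e^{-\tau\|h-g\|^2}\le e^{3j(u)}.\tag{15}$$

As $\mathcal G$ is bounded, $\mathcal H$ is finite.

**Selection.** Draw $n$ fresh examples from $f$ and select $\hat h\in\mathcal H$. Let $\delta^2=\mathbb E\|\hat h-g\|^2$ and

$$Z(h)=\mathcal E(f,h)-\mathcal E(f,g)-\mathcal L(h)+\mathcal L(g).$$

Given $(f,U)$, this is a centered average. By (3) and $e^x\le1+x+x^2e^{|x|}$, its conditional moment generating function satisfies $\mathbb E[e^{tnZ(h)}\mid f,U]\le e^{C\tau\|h-g\|^2}$. Summing exponentials, using (15) and applying Jensen's inequality gives

$$tn\,\mathbb EZ(\hat h)\le3k(U)+(C+2)\tau\delta^2.$$

Since $\mathcal L(\hat h)\le\mathcal L(g)$,

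$$\mathbb E[\mathcal E(f,\hat h)-\mathcal E(f,g)]\le3k(U)/\tau+Ct\delta^2.\tag{16}$$

By (12) and (14), $\mathbb E\,\mathcal E(f,g)\le\Delta(U)+Ck(U)/\tau$. This proves the first line of (13).

**Refinement.** Let $U^+=(U,\hat h)$. Its centroid is at least as good as $(g+\hat h)/2$. Strong convexity of $\Psi$ on the convex hull of $\Theta$ gives

$$\Delta(U^+)\le\tfrac12\mathbb E[\mathcal E(f,g)+\mathcal E(f,\hat h)]-\delta^2/C.$$

With (16), this proves the second line for small $t_*$. Finally, encode $\hat h$ using probabilities proportional to $e^{-2\tau\|h-g\|^2}$. By (15), $H(\hat h\mid U)\le3k(U)+2\tau\delta^2$, which proves the third line. □

**Iteration.** Reduce $t_*$ so that $2C_2^2t_*\le1$. Fix $b\ge e$ with $b^2\ge4C_2^3$, and set

$$J=\lceil\sqrt{2\log(c+2)}\rceil,\qquad t_i=t_*b^{i-J}\quad(0\le i\le J).$$

For large $c_0$, we have $t_0^2n\ge4aN$. Starting from a code $U_0$, apply Lemma A.3 with $t_i$ to obtain $\mathcal H_i$, $U_{i+1}$ and $\delta_i$. Define

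$$Y_i=\Delta(U_i)+\frac{2C_2k(U_i)}{t_i^2n}\ge0.$$

By (13) and the choice of $b$, we have $Y_{i+1}\le Y_i-\delta_i^2/(2C_2)$. Consequently,

$$\mathcal R_n(\mathcal H_i)\le Y_i+2C_2^2t_i(Y_i-Y_{i+1}).\tag{17}$$

To choose $U_0$, we use the strong functional representation lemma (Li & El Gamal, 2018). For random elements $X,X'$ of Polish spaces with $I=I(X;X')<\infty$, it represents $X'$ as a function of $X$ and an independent variable $Z$, with $H(X'\mid Z)\le I+\log_2(I+1)+4$ when information is measured in bits.

Apply this to $(f,\mathcal A)$ conditionally on each value of $v$, using independent auxiliary variables. We have $I(f;\mathcal A\mid v)\le N\,\mathbb E\,\mathcal E(f,v)\le CNB$. We obtain a representation $\mathcal A=\phi(f,Z)$, with $Z$ independent of $f$ and $H(\mathcal A\mid v,Z)\le C(NB+1)$. Averaging over $z$ shows that some code $U_0=(v,\phi(f,z))$ satisfies

$$Y_0\le B+\epsilon_0,\qquad\epsilon_0=\frac{C(NB+1)}{t_0^2n}\ge\frac Bc.$$

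Put $z_i=B+2\epsilon_0-Y_i\ge\epsilon_0$. Suppose that $\mathcal R_n(\mathcal H_i)>B+2\epsilon_0$ for every $i<J$. Then (17) gives $z_{i+1}>b^{J-i}z_i$, and so

$$z_J>b^{J(J+1)/2}\epsilon_0\ge(c+2)\epsilon_0\ge B+2\epsilon_0.$$

This contradicts $Y_J\ge0$. Some $\mathcal H_i$ therefore has risk at most $B+2\epsilon_0$, and $2\epsilon_0\le c^{-1}e^{C\sqrt{\log c}}(B+1/N)$. □

### A.5. Proof of Theorem 3.1(i)

Project the learner's output onto the ball of radius $\rho$, which does not increase its risk. Replace $r$ by $r+e^{-N}$ and run Algorithm 1 on this ball. The covering bound of Lemma A.1 and inequality (9) still hold.

**Counting anchors.** Fix $\mathbf w$ and $t>0$. Let $Q$ generate labels as $\mathbf x^\top\mathbf w+\mathcal N(0,1+t)$. Under $P_v$, with $\|v-\mathbf w\|^2\le t$,

$$\log\frac{dP_v}{dQ}=\frac N2\log(1+t)+\sum_{i=1}^N\Big[\frac{(\mathbf x_i^\top(v-\mathbf w)+\xi_i)^2}{2(1+t)}-\frac{\xi_i^2}2\Big].$$

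Each summand has nonpositive mean and variance at most two. By (6) and disjointness,

$$\#\{v\in V:\|v-\mathbf w\|^2\le t\}\le2e^{3\sqrt N}(1+t)^{N/2}.\tag{18}$$

In particular, the algorithm terminates and $|V|\le e^{CN}$.

**Comparing two anchors.** Choose $\epsilon\le1/2$ with $c(1-\epsilon)^3/4\ge1+2\epsilon$, and use the notation of Section A.1. If $D_{v_0}>\epsilon$, then $r(\mathbf w)>\epsilon/12$ and the result follows from boundedness. So assume $D_{v_0}\le\epsilon$, and let $v$ be far.

The residuals $e_v,e_0$ of $v,v_0$ on one example are jointly Gaussian. Let $\gamma$ be the covariance of $e_v-e_0$ and $e_v+e_0$, and let $\omega$ be the determinant of their covariance matrix. Direct calculation gives

$$\gamma=D_v^2-D_{v_0}^2,\qquad0<\omega\le4\big(\|v-v_0\|^2+D_v^2D_{v_0}^2\big).$$

Thus $\gamma^2/\omega\ge(1-\epsilon)^3D_v^2/4$. At $t=\gamma/\omega$, the Gaussian integral is

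$$\mathbb Ee^{-t(e_v^2-e_0^2)}=(1+2t\gamma-t^2\omega)^{-1/2}=(1+\gamma^2/\omega)^{-1/2}.$$

Using $1+\alpha x\ge(1+x)^\alpha$ for $0\le\alpha\le1$, we get

$$P_{\mathbf w}(\hat h=v)\le(1+D_v^2)^{-(1+2\epsilon)N/2}.\tag{19}$$

If $D_v^2\le\epsilon$, this is at most $e^{-(1+\epsilon)ND_v^2/2}$. Under $P_v$, the log-likelihood ratio of $v$ to $\mathbf w$ has mean $ND_v^2/2$ and variance at most $2ND_v^2$. So (6) gives (10), and these anchors contribute at most $Cr(\mathbf w)^2$ by (9).

Divide the remaining far anchors into shells $t_j<D_v^2\le t_{j+1}$, where $t_0=\epsilon$ and $1+t_{j+1}=(1+t_j)^{1+\epsilon}$. The number of shells depends only on $c,\rho$. By (18) and (19), each shell is selected with probability at most $2e^{3\sqrt N}(1+\epsilon)^{-\epsilon N/2}$. Together they contribute at most $Ce^{-N/C}$. Anchors that are not far contribute at most $Cr(\mathbf w)^2$. □

### A.6. Proofs of Theorem 3.1(ii) and Proposition 3.7

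Both proofs use linear regression with unit Gaussian noise and $\mathbb E\mathbf x\mathbf x^\top=\mathbf I_d$. Multiply all parameters by $\sqrt N$, so that mean squared error equals $2N$ times the risk. We let $N\to\infty$ first and $d\to\infty$ afterwards. Put $n=\lfloor cN\rfloor$, $\sigma=c^{-1/2}$ and

$$D(\mathcal H)=\big(\mathbb E\,\mathrm{dist}^2(\sigma\mathbf g,\mathcal H)\big)^{1/2},\qquad\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_d).$$

**Lemma A.4.** *On the task $\mathbf 0$, uniformly in $\mathcal H$ as $N\to\infty$,*

$$(\mathbb E\|\hat h\|^2)^{1/2}\ge\sigma(\sqrt d-1)-D(\mathcal H)-o(1).$$

*Proof.* We may assume $D(\mathcal H)\le\sigma\sqrt d$. Let $\mathbf X$ be the design matrix. With probability $1-o(1)$, the matrix $\mathbf S=\mathbf X^\top\mathbf X/N$ is within $o(1)$ of $c\mathbf I$. On this event, selection minimizes $(h-\mathbf z)^\top\mathbf S(h-\mathbf z)$, where the least squares estimate is $\mathbf z=\mathbf S^{-1/2}\mathbf g$ with $\mathbf g$ independent of $\mathbf X$. Hence

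$$\|\hat h\|\ge\|\mathbf z\|-(1+o(1))\,\mathrm{dist}(\mathbf z,\mathcal H),\qquad\|\mathbf z-\sigma\mathbf g\|\le o(1)\|\mathbf g\|.$$

Take expectations and use $\mathbb E\|\mathbf g\|\ge\sqrt d-1$. □

*Proof of Theorem 3.1(ii).* Since $\sigma>1/2$, we can choose $\alpha,\beta,\beta'>0$ with

$$\alpha+\beta<\beta'<1,\qquad2\sigma\beta\sqrt{1-\alpha}>1.$$

Let $R=\alpha\sqrt d$ and $M=\lfloor e^{\beta^2R^2/2}\rfloor$. The cap of the unit sphere on which the inner product with a given unit vector exceeds $\alpha$ has measure at most $e^{-\alpha^2d/2}$. Greedy packing therefore gives $\mathbf w_1,\ldots,\mathbf w_M$ of norm $R$, with pairwise inner products at most $\alpha R^2$. Give $\mathbf 0$ probability $1/2$ and each $\mathbf w_i$ probability $1/(2M)$. In the original units, these tasks have norm at most $\rho$ for large $N$.

On task $\mathbf w$, the $N$-shot least squares estimate $\mathbf z$ converges in law to $\mathbf w+\mathbf g$. Let the learner output the $\mathbf w_i$ maximizing $\mathbf z^\top\mathbf w_i$ if this exceeds $\beta'R^2$, and $\mathbf 0$ otherwise. Its limiting error probability is at most

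$$Me^{-(\beta'-\alpha)^2R^2/2}+e^{-(1-\beta')^2R^2/2}=e^{-\Omega(d)}.$$

Its squared error is at most $4R^2$, which proves the bound on $B_N$.

For any set $K$ of at least $M/2$ indices, the Sudakov–Fernique comparison with independent $\mathcal N(0,(1-\alpha)R^2)$ variables gives

$$\mathbb E\max_{i\in K}\mathbf g^\top\mathbf w_i\ge(1-o(1))\beta\sqrt{1-\alpha}\,R^2.$$

Thus, for some constant $0<\zeta<\sigma/3$ and large $d$,

$$\mathbb E\min_{i\in K}\|\sigma\mathbf g-\mathbf w_i\|^2=\sigma^2d+R^2-2\sigma\,\mathbb E\max_{i\in K}\mathbf g^\top\mathbf w_i\le(\sigma-3\zeta)^2d.$$

If at least half of the $\mathbf w_i$ are within $\zeta\sqrt d$ of $\mathcal H$, then $D(\mathcal H)\le(\sigma-2\zeta)\sqrt d$. By Lemma A.4, the mean squared error on task $\mathbf 0$ is then at least $\zeta^2d$. Otherwise, tasks of total probability at least $1/4$ are farther than $\zeta\sqrt d$ from $\mathcal H$. In both cases, $\mathcal R_n(\mathcal H)\ge\zeta^2d/(8N)$. □

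*Proof of Proposition 3.7.* Let $\mathbf x$ be uniform on $\sqrt d\,\mathbf e_1,\ldots,\sqrt d\,\mathbf e_d$. Every predictor is linear, and $\mathcal G$ is the box $\|\mathbf w\|_\infty\le\sqrt{N/d}$ in the rescaled units. Set

$$\alpha^2=\frac{1+\sqrt5}{2}\,\sigma^2,\qquad\text{so that}\qquad\frac{\alpha^4}{\alpha^2+\sigma^2}=\sigma^2.$$

Let $\pi=(1-p)\delta_{\mathbf 0}+p\,\mathcal N(\mathbf 0,\alpha^2\mathbf I)$, with the Gaussian conditioned on the box. The conditioning changes the mean squared error of any box-valued estimator by $o(1)$, uniformly as $N\to\infty$, so we omit it.

Given the $N$-shot least squares estimate $\mathbf z$, output $\mathbf 0$ if $\|\mathbf z\|^2\le(1+\alpha^2/2)d$. Otherwise output $\alpha^2\mathbf z/(1+\alpha^2)$, projected onto the ball of radius $\alpha\sqrt d$. Concentration of the Gaussian norm gives

$$2NB_N\le pd\,\frac{\alpha^2}{1+\alpha^2}+o(d).\tag{20}$$

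Now consider the Gaussian component with $n$ shots. Its posterior covariance is $\boldsymbol\Sigma=(\alpha^{-2}\mathbf I+\mathbf S)^{-1}$, which is bounded and converges in probability to $(\alpha^2-\sigma^2)\mathbf I$. Given $\mathbf X$, the posterior mean has law $\mathcal N(\mathbf 0,\alpha^2\mathbf I-\boldsymbol\Sigma)$. It can therefore be coupled with $\sigma\mathbf g$ at mean squared distance $o(1)$. Every $\mathcal H$-valued estimator has mean squared error on this component at least

$$d(\alpha^2-\sigma^2)+(D(\mathcal H)-o(1))_+^2-o(1).\tag{21}$$

Fix a small $\zeta>0$, and choose $p>0$ with $(1-p)\zeta^2\sigma^2/2\ge p\alpha^2$. If $D(\mathcal H)\le(1-\zeta)\sigma\sqrt d$, Lemma A.4 gives $2N\mathcal R_n(\mathcal H)\ge p\alpha^2d$ for large $d$. Otherwise, (21) gives

$$2N\mathcal R_n(\mathcal H)\ge pd(\alpha^2-2\zeta\sigma^2)-o(d).$$

Since $1+\alpha^2>1+1.6/c$, comparison with (20) proves the proposition for small $\zeta$, large $d$ and large $N$. The term $1.6/(cN)$ contributes only $O(1)$ in the rescaled units. □
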